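# DKA: Debiased Kernel Acquisition Beyond the $m/N$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum kernel on $N$ points is observed one Bernoulli shot at a time, so a budget of $B$ shots must be divided among about $N^2/2$ entries. For kernel ridge regression (KRR) with $m$ nonzero coefficients, Xu et al. (2026a) showed that an oracle allocation reduces the delta-method variance of the training loss to at most $2m/N$ of its value under uniform allocation. We show that a procedure with no oracle does polynomially better, in true mean squared error. **First, near a fixed instance the ratio is $O(m^2/N^2)$**, with a prefactor that depends only on the $m$ anchor points. The exact optimal constant is the value of a linear program. **Second, over the whole sparse model the optimal ratio scales as $N^{-3/2}$.** For fixed $m\ge4$ and ridge $\lambda\le1$, the minimax relative mean squared error is
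$$\widetilde\Theta\Big(\frac{\sqrt N}{\lambda^2B}+\Big(\frac{N}{\lambda^2B}\Big)^{3/2}\Big),$$
starting from budgets nearly linear in $N$. The lower bound covers all adaptive procedures and uses fidelity kernels. For growing $m$, our bounds on the leading term differ by a factor $O(\sqrt{m\log N})$.

## 1 Introduction

Quantum kernel methods (Havlíček et al. 2019) obtain each Gram entry by repeating a circuit and counting outcomes. Some entries affect the trained model much more than others, which makes the division of shots a problem of experimental design.

The AQKA framework of Xu et al. (2026a) studies this problem for the KRR training loss $L$. It inserts an entrywise estimate of the kernel into $L$ and minimizes the delta-method variance of the result. Their Theorem 1 bounds the ratio $\rho$ of optimal to uniform variance by $2m/(N+1)$ when the coefficient vector is $m$-sparse. They contrast this with the rate $m^2/N^2$, which fails because the gradient of $L$ occupies $m$ full rows of the matrix. Their Theorem 2 approaches the oracle variance after a warm-up of $B_w\gg N^3\log N/(\lambda^6a_{\min}^2)$ shots, where $a_{\min}$ is the smallest positive allocation weight.

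For the plug-in estimator the rate $m/N$ is sharp (Proposition 1 below). We ask how large the gain can be when the estimator is designed together with the allocation.

**Our contribution.** The labels are known exactly, so sparsity turns the KRR equations into $N$ constraints on $m$ unknowns. This redundancy yields many first-order unbiased estimators of $L$, and some are far cheaper to measure than the plug-in one. We prove the following.

1. **The exact local optimum** (Theorem 1). A two-round procedure attains an asymptotic error that never exceeds the AQKA oracle variance, with ratio $O(m^2/N^2)$ to uniform allocation. At interior instances no adaptive procedure improves its constant.
2. **A finite-budget guarantee on every sparse instance** (Theorem 2). Debiased Kernel Acquisition (DKA) needs no lower bound on coefficients or weights and no incoherence condition. For fixed $m$ and $\lambda$ it applies once $B\gtrsim N\log N$, when most pairs are never measured.
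3. **A lower bound for all adaptive procedures** (Theorem 3). It matches both terms of Theorem 2 in $N$, $B$ and $\lambda$, up to logarithms.

The table gives worst-case errors at large budgets, in units of $L^2/(\lambda^2B)$.

| Strategy | Squared error | Ratio to uniform, $m$ fixed |
|---|---|---|
| Uniform allocation, best estimator | $\Theta(N^2)$ | $1$ |
| AQKA oracle (delta method) | $\Theta(mN)$ | $\Theta(N^{-1})$ |
| Best procedure over the whole model | $\Omega(m^{3/2}\sqrt N)$ and $O(m^2\sqrt{N\log N})$ | $\widetilde\Theta(N^{-3/2})$ |
| Best procedure near a fixed instance with $m$ anchors | at most $m^2$ | $O(N^{-2})$ |

## 2 Background

**Kernels and shots.** A *kernel* is a positive semidefinite $N\times N$ matrix $K$ with unit diagonal and entries in $[0,1]$, where $N\ge2$. Fidelity kernels $K_{ij}=|\langle\phi_i|\phi_j\rangle|^2$ are examples. A shot on a pair $p=(i,j)$ returns an independent $\mathrm{Bernoulli}(K_p)$ bit, of variance $\sigma_p^2=K_p(1-K_p)$. A *procedure* takes at most $B$ shots and outputs a number $\hat L$. It may randomize, and it may choose each pair after seeing all earlier outcomes.

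**Planted-sparse KRR.** Fix a ridge $0<\lambda\le1$ and labels $y\in\mathbb R^N\setminus\{0\}$. Put
$$H=K+\lambda I,\qquad \alpha=H^{-1}y,\qquad \beta=H^{-1}\alpha,\qquad L=\|y-K\alpha\|^2=\lambda^2\|\alpha\|^2 .$$
The support $S$ of $\alpha$ is the set of *anchors*. The model $\mathcal P_m$ consists of all $(K,y)$ with $|S|\le m$, where $m\le N$. This is the planted-sparse regime of Xu et al. A procedure knows $y$, $\lambda$ and $m$, but neither $K$ nor $S$. The minimax risk is
$$\mathcal R(B)=\inf_{\text{procedures}}\ \sup_{(K,y)\in\mathcal P_m}\frac{\mathbb E(\hat L-L)^2}{L^2}.$$
Let $M=N(N+1)/2$. We write $\mathcal R_{\rm unif}(B)$ for the same risk when each pair receives $\lfloor B/M\rfloor$ shots and only the estimator is optimized.

**The AQKA benchmark.** For $i<j$, the derivative of $L$ in $K_{ij}$ is $g_{ij}=-2\lambda^2(\beta_i\alpha_j+\beta_j\alpha_i)$. Set $a_p=g_p^2\sigma_p^2$ and $Z=\sum_p\sqrt{a_p}$; diagonal pairs contribute zero. Xu et al. compare
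$$\mathrm{Var}_\star=\frac{Z^2}{B}\quad\text{and}\quad \mathrm{Var}_{\rm unif}=\frac MB\sum_pa_p,\qquad \rho=\frac{\mathrm{Var}_\star}{\mathrm{Var}_{\rm unif}} .$$

**Notation.** An unmarked vector norm is Euclidean, and $\ell=\log(2N)$. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ involve only absolute constants. The map $\mathrm{top}_m$ keeps $m$ coordinates of largest magnitude and sets the rest to zero.

## 3 Method: DKA

### 3.1 Optimal Allocation as a Linear Program

Both of our procedures use a one-step correction of the kind familiar from debiased regression. Given a pilot $x\approx\alpha$, a direction $b$, and an estimate $\hat V$ of the scalar $b^\top Kx$, they output
$$\hat L=\lambda^2\big(\|x\|^2+2b^\top(y-\lambda x)-2\hat V\big).\tag{1}$$
Write $\delta=\alpha-x$. Since $y-Hx=H\delta$ and $\|\alpha\|^2=\|x\|^2+2x^\top\delta+\|\delta\|^2$,
$$\frac{\hat L-L}{\lambda^2}=2(Hb-x)^\top\delta-\|\delta\|^2-2(\hat V-b^\top Kx).\tag{2}$$

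To first order, the plug-in estimator is the choice $b=\beta$, which cancels $Hb-x$ in all $N$ coordinates. If $\delta$ is supported on $S$, only $m$ coordinates need to cancel. We therefore define
$$Z_S=\min\Big\{2\lambda^2\sum_{i<j}\sigma_{ij}\,|b_i\alpha_j+b_j\alpha_i|\ :\ b\in\mathbb R^N,\ (Hb)_S=\alpha_S\Big\}.\tag{3}$$
Let $\rho_S=(Z_S^2/B)/\mathrm{Var}_{\rm unif}$, which has the same denominator as $\rho$.

Two quantities describe the anchor block. Let $\chi\le1+m/\lambda$ be the condition number of $H_{SS}$, and let
$$\gamma=\min_{u\in\mathbb R^S,\ \|u\|=1}\ \frac1{\|\alpha\|^2}\sum_{i<j,\ i,j\in S}\sigma_{ij}^2(u_i\alpha_j+u_j\alpha_i)^2 .$$
Neither depends on $N$ or on any non-anchor point. Suppose $m\ge3$ and $\sigma_{ij}^2\ge v>0$ for distinct anchors. Then $\gamma>0$, and $\gamma\ge v(1-2\|\alpha\|_\infty^2/\|\alpha\|^2)$ (Appendix A.1).

**Theorem 1 (Exact local optimum).** *Fix $(K,y)$ with $|S|=m$. Let $\mathcal N_B$ be the set of kernels $K'$ with $(K',y)\in\mathcal P_m$ and $\max_p|K'_p-K_p|\le B^{-1/4}$.*

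*(a) We have $Z_S\le\min\{Z,\ mL/\lambda\}$, and some minimizer of (3) has $b_i\alpha_j+b_j\alpha_i\neq0$ on at most $3m^2/2$ pairs. If $\gamma>0$, then*
$$\rho_S\le\min\Big\{\rho,\ \frac{\chi}{2\gamma}\cdot\frac{m^2}{N^2}\Big\}.$$

*(b) A two-round procedure that knows neither $K$ nor $S$ satisfies*
$$\limsup_{B\to\infty}\ B\sup_{K'\in\mathcal N_B}\mathbb E_{K'}\big(\hat L-L(K')\big)^2\le Z_S^2 .$$

*(c) Suppose $m\ge3$, $K\succ0$, and $0<K_{ij}<1$ for $i\ne j$. Then every sequence of procedures satisfies*
$$\liminf_{B\to\infty}\ B\sup_{K'\in\mathcal N_B}\mathbb E_{K'}\big(\hat L-L(K')\big)^2\ge Z_S^2 .$$

The budget at which (b) takes effect depends on the instance, because the smallest coefficient must first be detected. We turn next to a guarantee without this dependence.

### 3.2 One Sampling Routine for Two Tasks

When some anchors are too small to detect, we do not know the support of $\delta$. We then bound the first term of (2) by $2\|Hb-x\|_\infty\|\delta\|_1$. The noise in $\hat V$ is governed by $\|b\|_1\|x\|_1$. So we need an accurate sparse pilot, and a direction with small residual and small $\ell_1$ norm. One routine, a form of stochastic mirror descent, supplies both.

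**The routine $\mathrm{Sweep}(z,x_0,r,T)$.** Put $W=2(\|x_0\|_1+r)+\|z\|_\infty$. For $t=1,\dots,T$:

1. Let $u_t$ be the weighted mean of the $2N$ vertices $v=x_0\pm re_i$, with weights proportional to
$$\exp\Big(-\frac{\sqrt{2\ell/T}}{rW}\sum_{t'<t}G_{t'}^\top(v-x_0)\Big).$$
2. Draw $j$ with probability $|u_{t,j}|/\|u_t\|_1$. Take one shot on each off-diagonal entry of column $j$. Call the resulting vector $\hat k$, with $\hat k_j=1$.
3. Set $G_t=\|u_t\|_1\,\mathrm{sign}(u_{t,j})\,\hat k+\lambda u_t-z$. If $u_t=0$, skip step 2 and set $G_t=-z$.

The routine returns $\bar u=T^{-1}\sum_tu_t$ and uses at most $NT$ shots.

**Lemma 1 (Sweep guarantee).** *Let*
$$\Gamma=\max_{\|u-x_0\|_1\le r}\ \frac1T\sum_{t=1}^T(Hu_t-z)^\top(u_t-u).$$
*For every $s\ge0$, with probability at least $1-e^{-s}$ we have $\Gamma\le8rW\sqrt{(\ell+s)/T}$.*

### 3.3 Algorithm

**Algorithm 1 (DKA).** Set
$$T=\Big\lfloor\frac B{3N}\Big\rfloor,\qquad \varepsilon=\frac m\lambda\sqrt{\frac\ell T},\qquad \nu=\varepsilon+\frac1{\sqrt{N\ell}},\qquad q=\min\Big\{\sqrt{\frac m\nu},\ 2\sqrt N\Big\}.$$

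1. **Pilot.** Start from $x_0=0$ and $r_0=m\|y\|_\infty/\lambda$. At stage $k=0,1,\dots$ compute
$$W_k=2(\|x_k\|_1+r_k)+\|y\|_\infty,\qquad T_k=\lceil2^{16}\varepsilon TW_k/r_k\rceil .$$
If $T_0+\dots+T_k>T$, stop with $x=x_k$. Otherwise set $x_{k+1}=\mathrm{top}_m\big(\mathrm{Sweep}(y,x_k,r_k,T_k)\big)$ and $r_{k+1}=r_k/2$.
2. **Direction.** Put $Q=q\|x\|/\lambda$ and $b=\mathrm{Sweep}(x,0,Q,T)$. If $x=0$, put $b=0$.
3. **Correction.** Draw $NT$ independent pairs $(i,j)$ with probabilities proportional to $|b_i||x_j|$, and take one shot on each. Diagonal pairs return 1. Let $\hat V$ be the average of the outcomes, each multiplied by $\|b\|_1\|x\|_1\,\mathrm{sign}(b_ix_j)$. If $b=0$, put $\hat V=0$. Output (1).

**Complexity.** Each phase uses at most $NT\le B/3$ shots. The classical cost is $O(B\log N)$ arithmetic operations and $O(N)$ stored numbers. The algorithm never forms or inverts a matrix.

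## 4 Theoretical Discussion

**What does DKA guarantee?** The next bound holds for every instance of the model.

**Theorem 2 (Finite-budget upper bound).** *There are absolute constants $C_0,C$ such that, if $B\ge C_0\,m^2\lambda^{-2}N\ell\log^2(2m/\lambda)$, then for every $(K,y)\in\mathcal P_m$ Algorithm 1 satisfies*
$$\frac{\mathbb E(\hat L-L)^2}{L^2}\le C\left[\frac{\min\{m^2\sqrt{N\ell},\ mN\}}{\lambda^2B}+\Big(\frac{m^2N\ell}{\lambda^2B}\Big)^{3/2}\right].$$

To see where $\sqrt N$ comes from, treat $m$, $\lambda$ and $\|\alpha\|$ as constants and ignore logarithms. Positive definiteness of $H$ guarantees a direction with $\|b\|_1\le Q$ and residual $O(1/Q)$, however dense $\beta$ is. The pilot error is $\sqrt{N/B}$, so the bias is $Q^{-1}\sqrt{N/B}$ and the noise is $Q/\sqrt B$. These balance at $Q=N^{1/4}$. The second term of the theorem is the cost of learning $b$ from shots.

**Can any procedure do better?** Both terms are necessary.

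**Theorem 3 (Adaptive lower bound).** *For $4\le m\le N$ and every $B\ge1$,*
$$\mathcal R(B)\ge c\min\left\{1,\ \frac{m^{3/2}\sqrt N}{\lambda^2B}+\Big(\frac{mN}{\lambda^2B}\Big)^{3/2}\right\}.$$
*The bound holds even if the model is restricted to fidelity kernels of pure states on $\lceil\log_2N\rceil$ qubits.*

For fixed $m\ge4$, Theorems 2 and 3 determine $\mathcal R(B)$ within a factor $O(\ell^{3/2})$ throughout the range of Theorem 2. The two terms cross at $B\asymp N^2/\lambda^2$, which is about $\lambda^{-2}$ shots per pair. The hard instances contain anchors whose coefficients shrink with $B$, so Theorem 3 is consistent with Theorem 1.

**How large is the gain?** We need the worst-case errors of the two benchmarks.

**Proposition 1 (Benchmarks).** *Let $4\le m\le N$.*

*(a) The AQKA oracle satisfies $c\,mN/(\lambda^2B)\le\sup_{\mathcal P_m}\mathrm{Var}_\star/L^2\le mN/(\lambda^2B)$.*

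*(b) For all $B$, $\mathcal R_{\rm unif}(B)\ge c\min\{1,N^2/(\lambda^2B)\}$. As $B\to\infty$ with the other parameters fixed, $\mathcal R_{\rm unif}(B)\le(2+o(1))M/(\lambda^2B)$.*

By (a), for fixed $m$ and $\lambda$ the worst-case error of DKA is of smaller order than that of the oracle as soon as $B\gg N\log^3N$. By (b), a better estimator does not give this gain under uniform allocation. Dividing Theorems 2 and 3 by (b) gives the counterpart of $\rho\le2m/N$ for true risk.

**Corollary 1 (Minimax gain over uniform allocation).** *For $4\le m\le N$ and all sufficiently large $B$,*
$$c\Big(\frac mN\Big)^{3/2}\le\frac{\mathcal R(B)}{\mathcal R_{\rm unif}(B)}\le C\min\Big\{\frac{m^2\sqrt\ell}{N^{3/2}},\ \frac mN\Big\}.$$

## 5 Related Work

**Shot allocation for kernels.** The objective, the planted model and the benchmark are those of Xu et al. (2026a). Miroszewski (2026) develops a Neyman-type rule for SVMs and shows that an adaptive version approaches its oracle. Xu et al. (2026b) extend the rule to Gaussian processes. In these works the target is the oracle allocation for a plug-in estimator, which our procedures improve on under sparsity. Do and Nguyen (2026) analyze adaptive low-rank acquisition. Gil-Fuster et al. (2026) study the cost of evaluating a model whose coefficients are already known.

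**Debiasing.** Correcting a sparse pilot along a direction with small $\ell_\infty$ residual is due to Zhang and Zhang (2014) and Javanmard and Montanari (2014), among others; see also Juditsky and Nemirovski (2026). Guo et al. (2019) treat quadratic functionals in this way. The closest statistical problem we know is that of Fan, Weng and Zhou (2019), who estimate $\mu^\top\Sigma^{-1}\mu$ from i.i.d. vectors when $\Sigma^{-1}\mu$ is sparse. Our observations are adaptively chosen entries. A direction is then paid for by its $\ell_1$ norm, which leads to different rates. Gaps between pointwise and uniform risk after support selection are well known (Leeb and Pötscher 2008).

**Stochastic optimization.** Multiplicative weights with sampled columns goes back to Grigoriadis and Khachiyan (1995). Our pilot adapts the multistage methods of Agarwal, Negahban and Wainwright (2012) and Juditsky, Kulunchakov and Tsyntseus (2020). We claim no novelty for these techniques.

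**Classical roots.** The allocation rule is Neyman's (1934). Program (3) and its dual are in the spirit of $c$-optimal design (Elfving 1952), which Eftekhari, Banerjee and Ritov (2020) combine with debiasing. Armstrong (2022) proves efficiency bounds over adaptive designs. The averaging over a hidden index in Theorem 3 follows bandit lower bounds (Auer et al. 2002).

## 6 Discussion and Limitations

**Dependence on sparsity.** We do not determine the sharp power of $m$ in the minimax risk. Apart from logarithms, the gaps are at most $\sqrt m$ in the first term and $m^{3/2}$ in the second. The uniform bound improves the order $m/N$ when $m\ll\sqrt{N/\ell}$, and matches it otherwise.

**Scope.** Like the theorem we improve, our results concern the training loss under exact sparsity. They do not address test accuracy. Theorem 1 uses the number of anchors, while Theorem 2 needs only an upper bound on it. Algorithm 1 takes $O(B/N)$ adaptive rounds, which may be costly on queued hardware. Its constants are not optimized, and we report no experiments.

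## 7 Conclusion

The ratio $m/N$ is a property of the plug-in estimator. When sparsity is also used in estimation, the ratio falls to order $m^2/N^2$ near a fixed instance with a well-conditioned anchor block. Over the whole model, with $m$ fixed, the best possible ratio is $N^{-3/2}$ up to logarithms, and DKA attains it.

## Appendix A: Proofs

### A.1 Proof of Theorem 1 (Exact local optimum)

**Step 1: Two algebraic facts.** For any $u$,
$$\sum_{i<j}(u_i\alpha_j+u_j\alpha_i)^2=\|u\|^2\|\alpha\|^2+(u^\top\alpha)^2-2\sum_iu_i^2\alpha_i^2\le2\|u\|^2\|\alpha\|^2 .\tag{4}$$
If $m\ge3$, the left side vanishes only at $u=0$. Indeed, pairing $i\notin S$ with an anchor forces $u_i=0$. On $S$, any two of the ratios $u_i/\alpha_i$ must sum to zero, and with at least three ratios they all vanish. These two facts give the claims about $\gamma$ in Section 3.1.

**Step 2: Part (a).** The vector $\beta$ is feasible in (3), so $Z_S\le Z$, and the linear program attains its minimum.

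Fix the coordinates $b_S$ of a minimizer. The remaining problem minimizes a weighted sum of the $|b_i|$, $i\notin S$, under $m$ equality constraints. It has a basic optimal solution with at most $m$ nonzero coordinates. That solution involves at most $\binom m2+m^2\le3m^2/2$ pairs.

Now take the feasible vector with $b_S=H_{SS}^{-1}\alpha_S$ and zeros elsewhere. Since $\sigma_{ij}\le1/2$ and $\|b\|\le\|\alpha\|/\lambda$,
$$Z_S\le\lambda^2\|b\|_1\|\alpha\|_1\le\lambda m\|\alpha\|^2=mL/\lambda .$$
Cauchy–Schwarz over the $\binom m2$ anchor pairs and (4) also give $Z_S^2\le\lambda^4m(m-1)\|b\|^2\|\alpha\|^2$.

Put $E=b^\top Hb=\alpha^\top b$. Since $\beta$ maximizes $u\mapsto 2\alpha^\top u-u^\top Hu$,
$$E\le\alpha^\top\beta\le\|\alpha\|\,\|\beta_S\|.$$
Moreover $\|\alpha\|^2=b_S^\top H_{SS}^2b_S\le\lambda_{\max}(H_{SS})E$. Hence $E\le\lambda_{\max}(H_{SS})\|\beta_S\|^2$, and so $\|b\|^2\le\chi\|\beta_S\|^2$.

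Keeping only anchor pairs gives $\sum_pa_p\ge4\lambda^4\gamma\|\alpha\|^2\|\beta_S\|^2$. Therefore
$$\rho_S\le\frac{\chi\,m(m-1)}{4\gamma M}\le\frac{\chi\,m^2}{2\gamma N^2}.$$

**Step 3: The procedure for (b).** Put $\eta=B^{-1/3}$. In the first round give every off-diagonal pair $\lceil B^{3/4}\rceil$ shots. Let $\tilde K$ be the empirical matrix with unit diagonal, and put
$$\tilde H=\tilde K+\lambda I,\qquad \tilde\sigma_p^2=\tilde K_p(1-\tilde K_p)+\eta,\qquad x=\mathrm{top}_m(\tilde H^{-1}y).$$
Let $\hat S$ be the support of $x$. Choose $b$ to minimize
$$\tilde Z=\sum_{i<j}w_{ij},\qquad w_{ij}=2\lambda^2\tilde\sigma_{ij}|b_ix_j+b_jx_i|,$$
subject to $(\tilde Hb)_{\hat S}=x_{\hat S}$ and $\|b\|\le\log B$. If $\tilde H$ is singular or the constraints are infeasible, output 0.

In the second round give each pair with $w_p>0$ a further $\lceil B_1w_p/\tilde Z\rceil$ shots, where $B_1=B-M(\lceil B^{3/4}\rceil+1)$. For large $B$ this respects the budget. With the second-round means $\hat K_{ij}$, set
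$$\hat V=b^\top x+\sum_{w_{ij}>0}(b_ix_j+b_jx_i)\hat K_{ij}.$$
Output (1) clipped to $[0,\|y\|^2]$. This interval contains the true loss, so clipping cannot increase the error.

**Step 4: Its risk.** Let $K'\in\mathcal N_B$ be the true kernel, with associated $H'$, $\alpha'$ and $\sigma'$. All estimates in this step are uniform over $\mathcal N_B$.

By Hoeffding's inequality, the event $\max_p|\tilde K_p-K'_p|\le\eta$ fails with probability at most $2M\exp(-2B^{1/12})$. Its complement therefore contributes $o(1/B)$ to the risk. We work on this event, with $B$ large.

The vector $\alpha'=\alpha+o(1)$ is $m$-sparse, so its support is $S$. Also $\tilde H^{-1}y=\alpha'+O(\eta)$. Thus $\hat S=S$, and $\delta=\alpha'-x$ is supported on $S$ and has size $O(\eta)$.

Take a minimizer $b^\circ$ of (3), and add $\tilde H_{SS}^{-1}(x-\tilde Hb^\circ)_S=o(1)$ to its coordinates in $S$. The result is feasible in Step 3. Hence $\tilde Z\le Z_S+o(1)$.

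We have $(H'b-x)_S=((H'-\tilde H)b)_S=O(\eta\log B)$. The first two terms of (2) are therefore $O(\eta^2\log B)=o(B^{-1/2})$. Given the first round, $\hat V$ is unbiased for $b^\top K'x$. Since $\tilde\sigma_p\ge\sigma'_p$, the conditional variance of $2\lambda^2\hat V$ is at most
$$\sum_{w_p>0}\frac{w_p^2}{B_1w_p/\tilde Z}=\frac{\tilde Z^2}{B_1}.$$
As $B_1/B\to1$, this proves (b).

**Step 5: A least favorable direction for (c).** Let $\mathcal D$ be the compact convex set of symmetric matrices $D$ with zero diagonal and $|D_{ij}|\le\sigma_{ij}$. The objective of (3) equals $\max_{D\in\mathcal D}(-2\lambda^2b^\top D\alpha)$. Linear programming duality lets us exchange the minimum and the maximum.

The minimum over the affine set $\{b:(Hb)_S=\alpha_S\}$ is finite only if $-D\alpha=Hd$ for some $d$ supported on $S$. In that case it equals $2\lambda^2\alpha^\top d$. So there are $D\in\mathcal D$ and $d$ supported on $S$ with
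$$D\alpha+Hd=0,\qquad 2\lambda^2\alpha^\top d=Z_S .$$

**Step 6: A curve inside the model.** Put $\alpha_t=\alpha+td$. Consider the linear map $F\mapsto F\alpha_t$ from symmetric zero-diagonal matrices to $\mathbb R^N$. By Step 1 its adjoint is injective at $t=0$, so the map is onto for small $|t|$. The least-norm solution $F_t$ of $F_t\alpha_t=-Dd$ is then smooth in $t$.

Define $K_t=K+tD+t^2F_t$. Then
$$(K_t+\lambda I)\alpha_t=y+t(Hd+D\alpha)+t^2(Dd+F_t\alpha_t)=y .$$
By the assumptions of (c), $K_t$ is a kernel for small $|t|$. Since $|D_{ij}|\le1/2$, it lies in $\mathcal N_B$ whenever $|t|\le r:=B^{-1/4}$ and $B$ is large. Its loss $\psi(t)=\lambda^2\|\alpha_t\|^2$ satisfies $\psi'(t)=Z_S+O(r)$.

**Step 7: Information.** One shot on pair $p$ carries Fisher information
$$\frac{(\partial_tK_{t,p})^2}{K_{t,p}(1-K_{t,p})}\le1+O(r).$$
The scores of successive shots are martingale differences. Any procedure therefore has total information $I(t)\le B(1+O(r))$.

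Draw $t$ from the density $r^{-1}\cos^2(\pi t/2r)$ on $[-r,r]$, whose information is $\pi^2/r^2$. The van Trees inequality (Gill and Levit 1995) gives
$$\mathbb E(\hat L-\psi(t))^2\ge\frac{(\mathbb E\psi'(t))^2}{\mathbb EI(t)+\pi^2/r^2}\ge\frac{Z_S^2-o(1)}{B}.$$
The supremum over $\mathcal N_B$ is at least this average. ∎

### A.2 Proof of Lemma 1 (Sweep guarantee)

Given the past, $G_t$ has mean $Hu_t-z$, and $\|G_t\|_\infty\le W$.

Exponential weights on $n$ experts, with losses in $[0,1]$ and rate $\sqrt{8\log n/T}$, has regret at most $\sqrt{(T/2)\log n}$ on every loss sequence (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Our $2N$ experts have losses $G_t^\top(v-x_0)\in[-rW,rW]$. After rescaling, every vertex $v$ satisfies
$$\sum_tG_t^\top(u_t-v)\le rW\sqrt{2T\ell}.$$

The terms $(Hu_t-z-G_t)^\top(u_t-v)$ are martingale differences bounded by $4rW$. By Azuma's inequality and a union bound, with probability at least $1-e^{-s}$ their sum is at most $4rW\sqrt{2T(\ell+s)}$ for all $2N$ vertices. The maximum defining $\Gamma$ is attained at a vertex, and $5\sqrt2\le8$. ∎

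### A.3 Proof of Theorem 2 (Finite-budget upper bound)

By choosing $C_0$ large, we may assume that $\varepsilon\log(2m/\lambda)$ is below any required absolute constant. In particular $\nu\le1$, $q\ge1$ and $T\ge B/(6N)$. Write $\Lambda=\|\alpha\|_1\le\sqrt m\|\alpha\|$.

**Step 1: The initial radius.** We have $\lambda\Lambda^2/m\le\lambda\|\alpha\|^2\le\alpha^\top y\le\Lambda\|y\|_\infty$. The entries of $H$ lie in $[0,2]$, so $\|y\|_\infty\le2\Lambda$. Therefore
$$\Lambda\le r_0\le2m\Lambda/\lambda .$$

**Step 2: One pilot stage.** Say that an executed stage $k$ *succeeds* if $\|x_{k+1}-\alpha\|^2\le r_{k+1}^2/(2m)$. The difference is $2m$-sparse, so success implies $\|x_{k+1}-\alpha\|_1\le r_{k+1}$.

Condition on a history in which stage $k$ is executed and all earlier stages succeeded. Then $\|x_k-\alpha\|_1\le r_k$ and $W_k\le4(\Lambda+r_k)$. Put $h_k=r_k/(\varepsilon W_k)$. Since $2^{16}T/h_k\le T_k\le T$, we have $h_k\ge2^{16}$.

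Apply Lemma 1 with $\ell+s=\ell h_k$ and the comparator $u=\alpha$. By convexity and $H\succeq\lambda I$, on the event of that lemma,
$$\lambda\|\bar u-\alpha\|^2\le\Gamma\le\frac{8r_kW_kh_k}{256}\sqrt{\frac\ell T}=\frac{\lambda r_k^2}{32m}.$$
The vector $x_{k+1}$ is a best $m$-sparse approximation of $\bar u$, so $\|x_{k+1}-\alpha\|\le2\|\bar u-\alpha\|$. Thus the stage succeeds. Its conditional failure probability is at most
$$e^{-\ell(h_k-1)}\le N^{-2}e^{-h_k/2}\le N^{-2}\exp\Big(-\frac{\min\{r_k/\Lambda,1\}}{16\varepsilon}\Big).\tag{5}$$

**Step 3: The fourth moment of the pilot error.** Suppose first that no stage fails, and let $J$ be the stopping index. The quantity rounded in the definition of $T_k$ is at least 1, so $T_k\le2^{19}\varepsilon T(1+\Lambda/r_k)$ for $k\le J$. At most $1+\log_2(2m/\lambda)$ indices have $r_k>\Lambda$. The stopping rule now gives
$$1<2^{19}\varepsilon\big(2+2\log_2(2m/\lambda)+4\Lambda/r_J\big).$$
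Hence $r_J\le2^{22}\varepsilon\Lambda<r_0$. So $J\ge1$, and $\delta=\alpha-x$ satisfies $\|\delta\|^2\lesssim\varepsilon^2\Lambda^2/m$.

Suppose instead that the first failure is at stage $k$. Each $x_j$ is $m$-sparse, and $\mathrm{top}_m$ is also a best approximation in $\ell_1$. Thus $\|x_{j+1}-x_j\|_1\le2r_j$ at every stage, and $\|\delta\|\le\|\delta\|_1\le5r_k$.

Combining the two cases with (5),
$$\mathbb E\|\delta\|^4\lesssim\frac{(\varepsilon\Lambda)^4}{m^2}+\frac1{N^2}\sum_{k\ge0}r_k^4\exp\Big(-\frac{\min\{r_k/\Lambda,1\}}{16\varepsilon}\Big).$$
The terms with $r_k\le\Lambda$ form a dyadic sum that is $O((\varepsilon\Lambda)^4)$. The other terms sum to at most $C(m\Lambda/\lambda)^4e^{-1/(16\varepsilon)}$. This is also $O((\varepsilon\Lambda)^4)$, because $\varepsilon\log(2m/\lambda)$ is small. Using $m\le N$ and $\Lambda^2\le m\|\alpha\|^2$, we conclude that
$$\mathbb E\|\delta\|^4\lesssim\varepsilon^4\|\alpha\|^4,\qquad \mathbb E\|x\|^4\lesssim\|\alpha\|^4 .\tag{6}$$

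**Step 4: The direction.** Condition on the pilot phase. We claim that
$$\mathbb E\big[\|Hb-x\|_\infty^2\mid x\big]\lesssim\frac{q^2\nu^2}{m^2}\|x\|^2 .\tag{7}$$
This is trivial if $x=0$. Otherwise the second phase has $W=2Q+\|x\|_\infty\le3Q$. Let $\Gamma_+=\max\{\Gamma,0\}$. Integrating the tail bound of Lemma 1 gives
$$\mathbb E\big[\Gamma_+^2/Q^2\mid x\big]\lesssim Q^2\ell/T=q^2\varepsilon^2\|x\|^2/m^2 .\tag{8}$$

*Case $q=\sqrt{m/\nu}$.* Evaluate the maximum that defines $\Gamma$, and use $u^\top Hu-x^\top u\ge-\|x\|^2/(4\lambda)$. This gives
$$\Gamma=Q\|Hb-x\|_\infty+\frac1T\sum_t\big(u_t^\top Hu_t-x^\top u_t\big)\ge Q\|Hb-x\|_\infty-\frac{\|x\|^2}{4\lambda}.$$
So $\|Hb-x\|_\infty\le\Gamma/Q+\|x\|/(4q)$. In this case $1/q=q\nu/m$, and (7) follows from (8).

*Case $q=2\sqrt N$.* Here $u^\circ=H^{-1}x$ satisfies $\|u^\circ\|_1\le\sqrt N\|x\|/\lambda=Q/2$. Use the comparators $u^\circ+v$ with $\|v\|_1\le Q/2$. Since $(Hu_t-x)^\top(u_t-u^\circ)\ge0$, we get $\Gamma\ge(Q/2)\|Hb-x\|_\infty$. Again (7) follows from (8).

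**Step 5: The three error terms.** We bound the second moment of each term in (2).

For the first term, use $\|\delta\|_1^2\le2m\|\delta\|^2$, then (7), Cauchy–Schwarz and (6):
$$\mathbb E\big((Hb-x)^\top\delta\big)^2\lesssim\frac{q^2\nu^2}{m}\,\mathbb E\big[\|x\|^2\|\delta\|^2\big]\lesssim\frac{q^2\nu^2\varepsilon^2}{m}\|\alpha\|^4 .$$
The second term is bounded by (6).

For the third term, $\hat V$ is unbiased given $(x,b)$. It averages $NT$ independent terms, each bounded by $Q\sqrt m\|x\|$. Hence
$$\mathbb E(\hat V-b^\top Kx)^2\le\frac{q^2m}{\lambda^2NT}\,\mathbb E\|x\|^4\lesssim\frac{q^2\varepsilon^2}{mN\ell}\|\alpha\|^4 .$$

Since $\nu^2\le2\varepsilon^2+2/(N\ell)$, these bounds give
$$\frac{\mathbb E(\hat L-L)^2}{L^2}\lesssim\varepsilon^4+\frac{q^2\varepsilon^4}m+\frac{q^2\varepsilon^2}{mN\ell}.$$
As $q^2\le m/\varepsilon$, the first two terms are $O(\varepsilon^3)$. In the last term use $q^2\le\min\{m\sqrt{N\ell},4N\}$. Substituting $\varepsilon^2\le6m^2N\ell/(\lambda^2B)$ finishes the proof. ∎

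### A.4 Proof of Theorem 3 (Adaptive lower bound)

Put
$$k=\lfloor m/4\rfloor,\qquad n=\lfloor N/(2k)\rfloor-1,\qquad B'=\lambda^2B/k^2 .$$
Then $k\ge m/8$ and $n\ge\max\{1,N/(8k)\}$.

**Step 1: From correlation matrices to fidelity kernels.** Let $\Sigma$ be any positive semidefinite matrix with unit diagonal, indexed by $\{0,\dots,n\}$. Let $\Pi$ be the $k\times k$ matrix with all entries $1/k$, and put
$$\tilde\Sigma=\Sigma\otimes\Pi+I\otimes(I-\Pi).$$
This matrix is positive semidefinite. Its diagonal blocks are identity matrices, and every entry of its $(i,j)$ block is $\Sigma_{ij}/k$ for $i\ne j$.

Choose real unit vectors $\zeta_{i,r}$, for $0\le i\le n$ and $1\le r\le k$, with Gram matrix $\tilde\Sigma$. Choose real unit vectors $\psi_{i,r}$ with all pairwise inner products $1/2$. Let $\theta\in(0,0.15)$ solve $\theta(1-\theta)=\lambda/8$, so that $\theta\le\lambda/6$. Define the states
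$$\phi_{i,r,s}=\sqrt{1-\theta}\;\psi_{i,r}\ \oplus\ s\sqrt\theta\;\zeta_{i,r},\qquad s\in\{-1,1\}.$$
We call the $2k$ states with first index $i$ *block $i$*. Add further states, each orthogonal to all the others, until there are $N$. The span has dimension at most $N$, so $\lceil\log_2N\rceil$ qubits suffice. Let $K[\Sigma]$ be the fidelity kernel of these states.

For $u\in\mathbb R^{n+1}$, let $\tilde u\in\mathbb R^N$ have entries $\tilde u_{i,r,s}=su_i$, and zeros on the added points. Using $\sum_{s'=\pm1}s'(A+ss'A')^2=4sAA'$, we compute
$$(K[\Sigma]\tilde u)_{i,r,s}=4\theta(1-\theta)\,s\Big(u_i+\frac12\sum_{j\ne i}\Sigma_{ij}u_j\Big)=\frac\lambda4\,s\,\big((I+\Sigma)u\big)_i .$$
Consequently,
$$(5I+\Sigma)u=z\quad\Longrightarrow\quad(K[\Sigma]+\lambda I)\tilde u=\tfrac\lambda4\tilde z .\tag{9}$$
With labels $y=\lambda\tilde z/4$ we thus have $\alpha=\tilde u$ and $L=2k\lambda^2\|u\|^2$. If $u$ has one or two nonzero coordinates, the instance belongs to $\mathcal P_m$.

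Only entries between distinct blocks $i\neq j$ depend on $\Sigma$. The overlaps there are $(1-\theta)/2\pm\theta\Sigma_{ij}/k\in[0.275,0.575]$. So these entries have $\sigma_p^2\ge1/15$. Replacing $\Sigma$ by $\Sigma'$ moves each of them by at most $\lambda|\Sigma_{ij}-\Sigma'_{ij}|/(5k)$. The divergence between Bernoulli laws with means $a,a'$ is at most $(a-a')^2/(a'(1-a'))$. Hence one shot between blocks $i$ and $j$ has
$$\mathrm{KL}\le\frac{\lambda^2}{k^2}(\Sigma_{ij}-\Sigma'_{ij})^2 .\tag{10}$$

**Step 2: Instances with identical labels.** Set
$$\tau=10^{-4}\min\{1,\sqrt{n/B'}\},\qquad \mu=\max\{\sqrt\tau,\ n^{-1/4}/100\},$$
so that $0<\tau\le\mu\le1/100$.

The null matrix $\Sigma^0$ has unit diagonal and off-diagonal entries $f_jf_{j'}$, where $f_0=1/2$ and $f_1=\dots=f_n=2\mu$. It is positive semidefinite, and
$$(5I+\Sigma^0)e_0=z:=(6,\mu,\dots,\mu).$$

Let $\xi>1$ solve $6\xi(\xi-1)=\tau(\mu+6\tau)$, and put $\omega=(\mu+6\tau)/\xi$. Then
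$$\xi-1=\tau\omega/6,\qquad 0<\omega\le7\mu,\qquad \omega-\mu=\frac{6\tau-\mu(\xi-1)}{\xi}\in[0,6\tau].$$

For $1\le i\le n$ we define an alternative $\Sigma^i$. First change one coordinate of $f$:

- **Case A**, when $\mu=\sqrt\tau$: replace $f_i$ by $\omega/12$.
- **Case B**, otherwise: replace $f_0$ by $(1/2+2\mu\tau)/\xi$.

In both cases $\xi f_0-\tau f_i=1/2$. Let $\Sigma^i$ have unit diagonal and off-diagonal entries $f_jf_{j'}$, except that $\Sigma^i_{0i}=\Sigma^i_{i0}=\omega$.

The matrix $\Sigma^i-ff^\top$ has diagonal entries at least $1/2$. Its only off-diagonal entries that can be nonzero are at $(0,i)$ and $(i,0)$, and they have size at most $9\mu<1/2$. Thus $\Sigma^i\succeq0$.

Moreover $(5I+\Sigma^i)(\xi e_0-\tau e_i)=z$. Indeed, row $0$, row $i$ and each remaining row read, respectively,
$$6\xi-\tau\omega=6,\qquad \xi\omega-6\tau=\mu,\qquad 2\mu(\xi f_0-\tau f_i)=\mu .$$

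By (9), the $n+1$ instances lie in $\mathcal P_m$ and have the same labels. Let $L_0$ be the loss of the null and $L_1$ the common loss of the alternatives. Since $\xi^2-1\ge\xi(\xi-1)\ge\tau\mu/6$,
$$1+\tau\mu/6\le L_1/L_0=\xi^2+\tau^2\le2 .\tag{11}$$

**Step 3: The instances are hard to distinguish.** We compare $\Sigma^i$ with $\Sigma^0$. The entry $(0,i)$ changes by at most $6\tau$. The only other changes, for $j\notin\{0,i\}$, are as follows.

- In Case A, each entry $(i,j)$ changes by at most $4\mu^2=4\tau$.
- In Case B, $0\le f_0-1/2\le2\mu\tau$, so each entry $(0,j)$ changes by at most $4\mu^2\tau\le\tau/\sqrt n$.

In either case, every pair $j\ne j'$ satisfies
$$\frac1n\sum_{i=1}^n(\Sigma^i_{jj'}-\Sigma^0_{jj'})^2\le\frac{37\tau^2}n .$$

Fix a procedure, and let $P_i$ be the law of its transcript under $K[\Sigma^i]$. By the chain rule, $\mathrm{KL}(P_0\|P_i)$ is the sum over pairs of the one-shot divergence times the expected number of shots under $P_0$. These expected counts do not depend on $i$, and they sum to at most $B$. By convexity and (10), the mixture $\bar P=n^{-1}\sum_{i\ge1}P_i$ satisfies
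$$\mathrm{KL}(P_0\|\bar P)\le37\tau^2B'/n\le1/2 .$$
By Pinsker's inequality, the total variation distance between $P_0$ and $\bar P$ is at most $1/2$.

**Step 4: From testing to risk.** Every value of $\hat L$ satisfies $(\hat L-L_0)^2+(\hat L-L_1)^2\ge(L_1-L_0)^2/2$. Integrate this against $\min\{P_0,\bar P\}$, which has mass at least $1/2$. Since $L_0\le L_1\le2L_0$, one of the instances has
$$\frac{\mathbb E(\hat L-L)^2}{L^2}\ge\frac1{32}\Big(\frac{L_1}{L_0}-1\Big)^2 .\tag{12}$$
With (11), this gives
$$\mathcal R(B)\gtrsim\tau^2\mu^2\gtrsim\tau^3+\frac{\tau^2}{\sqrt n}\gtrsim\min\Big\{1,\ \Big(\frac n{B'}\Big)^{3/2}+\frac{\sqrt n}{B'}\Big\}.$$
Finally, $n/B'\gtrsim mN/(\lambda^2B)$ and $\sqrt n/B'\gtrsim m^{3/2}\sqrt N/(\lambda^2B)$. ∎

### A.5 Proof of Proposition 1 (Benchmarks)

We keep $k$, $n$ and the construction of Step 1 in Appendix A.4.

**Step 1: The oracle.** On every instance, $Z\le\lambda^2\|\alpha\|_1\|\beta\|_1\le\sqrt{mN}\,L/\lambda$.

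For the lower bound, take $\Sigma_{0j}=\Sigma_{j0}=n^{-1/2}$ for $j\ge1$, with all other off-diagonal entries zero. The eigenvalues of $\Sigma$ lie in $\{0,1,2\}$. Take $\alpha=\tilde e_0$, so $L=2k\lambda^2$. We have
$$(5I+\Sigma)^{-1}e_0=\tfrac1{35}\big(6,-n^{-1/2},\dots,-n^{-1/2}\big).$$
By (9), the entries of $\beta$ on blocks $1,\dots,n$ have size $4/(35\lambda\sqrt n)$. Summing over the $4k^2n$ pairs between block 0 and these blocks gives $Z\gtrsim\lambda k^2\sqrt n$. Hence $Z^2/L^2\gtrsim k^2n/\lambda^2\gtrsim mN/\lambda^2$.

**Step 2: Uniform allocation, lower bound.** Let the only nonzero off-diagonal entries of $\Sigma$ be $\Sigma_{01}=\Sigma_{10}=t$, and take $z=e_0+e_1$. Then $u=z/(6+t)$ in (9). Compare $t=0$ with
$$t=t_1:=\tfrac14\min\{1,\sqrt{M/(\lambda^2B)}\}.$$
Only $4k^2$ pairs differ, so by (10) the total divergence is at most $4\lambda^2t_1^2B/M\le1/4$. The two losses have ratio $(1+t_1/6)^2\le2$. The argument for (12) gives $\mathcal R_{\rm unif}(B)\gtrsim t_1^2$.

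**Step 3: Uniform allocation, upper bound.** Let $\hat K=K+\Delta$ be the empirical matrix. Output $L(\hat K)$ if $\hat K\succeq-(\lambda/2)I$, and 0 otherwise.

On the convex set of symmetric matrices $\succeq-(\lambda/2)I$, the first two derivatives of $L$ are bounded by $C(N,\lambda)\|y\|^2$. Also $\|y\|^2\le(N+\lambda)^2L/\lambda^2$. The fallback output requires $\|\Delta\|_{\rm op}>\lambda/2$. So in both cases
$$\Big|\hat L-L-\sum_{i<j}g_{ij}\Delta_{ij}\Big|\le C(N,\lambda)\,L\,\|\Delta\|_F^2 .$$
The right side has second moment $O(B^{-2})L^2$, uniformly over the model. By (4),
$$\sum_pa_p\le2\lambda^4\|\alpha\|^2\|\beta\|^2\le2L^2/\lambda^2 .$$
The linear term therefore has variance at most $2L^2/(\lambda^2\lfloor B/M\rfloor)$, which gives the claim. ∎
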